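# On the limits of variance reduction in semiparametric count regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A count regression function is written as a parametric start $r_0$ times a correction whose $k$-th finite differences are bounded by $\delta_k$. We study how far an arbitrary estimator can go below the pointwise risk of the cell mean, for Gaussian errors of variance $\sigma^2(\cdot)$ and a design p.m.f. $f$ that is positive on $\mathbb N$. Suppose that $(k!\,\delta_k)^{1/k}\to b\in(0,\infty]$, that $w=fr_0^2/\sigma^2$ is eventually nonincreasing, and that $r_0/\sigma$ grows at most polynomially. Then the leading constant of the risk can be lowered if and only if $b<\infty$ and $\sum_{z\ge1}z^{-3/2}\log w(z)>-\infty$. We obtain the exact minimax constant, in closed form for Yule–Simon weights with integer parameter. We also measure the gain when it vanishes in the limit. For $\delta_k=(k!)^{-a}$ with $0<a\le1$, a Poisson design, constant $\sigma$ and a log-linear start, the best relative gain is $n^{-1/(2a+1)+o(1)}$. With a fixed start, nonnegative kernel weights that do not depend on the responses gain at most $O(1/n)$.

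*Key words:* Discrete associated kernel, Finite difference, Krein condition, Laguerre polynomials, Minimax lower bound, Parametric start.

*MSC:* 62G08, 62C20, 42C10

## 1 Introduction

Consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair in $\mathbb N\times\mathbb R$ obeying
$$Y=m(X)+\sigma(X)\epsilon,\qquad m(z)=r_0(z)\,\omega(z),\tag{1}$$
where $\mathbb E(\epsilon|X)=0$ and $Var(\epsilon|X)=1$. The start $r_0=r(\cdot;\beta_0)$, the scale $\sigma$ and the probability mass function (p.m.f.) $f$ of $X$ are positive on $\mathbb N=\{0,1,\dots\}$.

Abdous et al. (2012) estimate the "smooth" correction $\omega$ with a discrete associated kernel, in a count version of the method of Glad (1998). The start changes their bias. Their variance at $x$, however, is equivalent to $\sigma^2(x)/\{nf(x)\}$, which is that of the plain average of the responses observed at $x$. The same constant appears in Delgado and Mora (1995). For further work on the method and on the choice of kernel, see Senga Kiessé and Rivoire (2011), Huang et al. (2022) and Senga Kiessé and Durrieu (2024).

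Two extreme situations are understood. If $\omega(x)$ can be moved while the other values stay fixed, the cell mean is efficient. If the covariate is irrelevant, the cells can be pooled (Ouyang et al., 2009). We know of no result telling whether smoothness alone can lower the constant under a fixed design.

Here we show that it can, and we locate the threshold under mild regularity conditions. The $k$-th differences of $\omega$ have to decay like $b^k/k!$, and the information in cell $z$ has to decay more slowly than about $e^{-\sqrt z}$. Signed kernels then lower the constant at every point, which associated kernels cannot do. If either condition fails and $\omega$ is not forced to be constant, no estimator lowers it. For several designs we also find the size of the remaining gain, and it can be far larger than anything associated kernels achieve.

Some of the ideas have a history. The tail condition is that of Krein (1945) and Levinson and McKean (1964) for the completeness of exponentials, read in the variable $\sqrt z$; see Poltoratski (2013). Tierney and Lambert (1984) derive the efficiency of empirical estimators from completeness in mixture models. For continuous data, gains from entire or analytic smoothness go back to Ibragimov and Khasminskii (1982) and Golubev and Levit (1996). We match linear estimators with one-dimensional submodels as in Donoho (1994).

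Section 2 defines the risk and bounds it for nonnegative kernels. Section 3 contains the minimax results and their extensions. Particular designs are worked out in Section 4, and Section 5 collects the proofs.

## 2 Count regression estimators with nonnegative kernels

We measure smoothness by the forward difference $\Delta g(z)=g(z+1)-g(z)$, since a central difference does not see the oscillation $(-1)^z$. Given $\delta_k\in(0,\infty]$ with $\delta_0<\infty$, we assume that
$$\omega-1\in\mathcal G=\{g:\mathbb N\to\mathbb R\;:\;\|\Delta^kg\|_\infty\le\delta_k\text{ for all }k\in\mathbb N\}.$$
Whenever $b$ is used to describe $\mathcal G$, we assume the existence of the limit
$$b=\lim_{k\to\infty}(k!\,\delta_k)^{1/k}\in[0,\infty].\tag{2}$$
Bounds on finitely many differences give $b=\infty$. So does $\delta_k=q^k$, however small $q>0$ is. For $b>0$ the class is infinite dimensional: by Lemma 1 below, it contains a multiple of $\cos(s\sqrt z)$ whenever $s^2<b$.

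Fix $x\in\mathbb N$. We normalize the maximal risk of an estimator $\widehat m$ so that it tends to one for the cell mean:
$$R_n(\widehat m;x)=\frac{nf(x)}{\sigma^2(x)}\sup_{\omega-1\in\mathcal G}\mathbb E\{\widehat m(x)-m(x)\}^2 .$$
On the event that $x$ is observed, the fixed-start estimator of Abdous et al. (2012) has the form
$$\widehat m(x)=\sum_{i=1}^np_iY_i\frac{r_0(x)}{r_0(X_i)},\qquad p_i\ge0,\quad\sum_{i=1}^np_i=1,\tag{3}$$
with $p_i$ proportional to the associated kernel $K_{x,h}(X_i)$. The next bound covers every kernel and every bandwidth that is chosen without the responses.

**Theorem 1** *Let $b>0$. There is a constant $C$ such that $R_n(\widehat m;x)\ge1-C/n$ for every $n$ and every estimator which, whenever $x$ is observed, has the form (3) with weights depending only on $X_1,\dots,X_n$.*

Section 5.2 contains the proof.

## 3 Minimax semiparametric count regression

Let $R_n(x)$ be the infimum of $R_n(\widehat m;x)$ over all estimators, when $\epsilon$ is standard normal and independent of $X$. The estimators may use $f$, $r_0$, $\sigma$ and $(\delta_k)$.

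Let $N_z$ be the number of observations at $z$, and $\overline Y_z$ their mean response. All our upper bounds on $R_n(x)$ come from the estimators
$$\widehat m_\kappa(x)=r_0(x)\Big[1+\sum_{z:\,N_z>0}\kappa(z)\Big\{\frac{\overline Y_z}{r_0(z)}-1\Big\}\Big],\tag{4}$$
where $\kappa$ is a signed summable kernel. These bounds hold for every error law allowed in (1).

The information carried by cell $z$ and the corresponding norm are
$$w(z)=\frac{f(z)r_0^2(z)}{\sigma^2(z)},\qquad\|g\|_w^2=\sum_zw(z)g^2(z).$$
Call a positive sequence *heavy* if it is bounded below by $e^{-Q(z)}$ for some nondecreasing $Q\ge0$ with $\int_1^\infty Q(z)z^{-3/2}dz<\infty$. An eventually nonincreasing $w$ is heavy exactly when
$$\sum_{z\ge1}z^{-3/2}\log w(z)>-\infty,\tag{5}$$
as one sees by taking $Q(z)=\max_{y\le z}\log^+\{1/w(y)\}$.

The Laguerre polynomials $L_z(t)=\sum_j\binom zj(-t)^j/j!$ form an orthonormal basis of $L^2(e^{-t}dt)$ on $(0,\infty)$. Hence $g\mapsto\widetilde g=\sum_zg(z)L_z$ is an isometry from $\ell^2=\ell^2(\mathbb N)$ onto that space. For $0<B<\infty$ and bounded $w$, put
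$$\mathcal L_B=\{g\in\ell^2:\widetilde g=0\text{ a.e. on }(B,\infty)\},\qquad V_B(x)=\sup_{0\ne g\in\mathcal L_B}\frac{w(x)g^2(x)}{\|g\|_w^2}.\tag{6}$$

### 3.1 Known parametric start

Our main result gives the limit of the minimax risk.

**Theorem 2** *Assume (2), and let $w$ be eventually nonincreasing. The following statements hold for every $x\in\mathbb N$.*

*(i) If $b=\infty$, or if $b>0$ and (5) fails, then $R_n(x)\to1$.*

*(ii) If $0<b<\infty$ and both $f$ and $w$ are heavy, then*
$$R_n(x)\to V_b(x)\qquad\text{and}\qquad0<V_b(x)<1.$$
*Moreover, for each $\varepsilon>0$ there is a kernel $\kappa$, independent of $n$, with $\limsup_nR_n(\widehat m_\kappa;x)\le V_b(x)+\varepsilon$.*

*(iii) If $b=0$, then $\mathcal G$ contains only constants and $R_n(x)\to w(x)/\sum_zw(z)$, with $1/\infty=0$.*

**Proof.** Given in Section 5.3.

Thus the whole sequence $(\delta_k)$ enters the limit through the single number $b$. We leave open the case where $0<b<\infty$ and $w$ is heavy while $f$ is not. This case cannot occur if $r_0/\sigma$ grows at most polynomially, which gives the following criterion.

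**Corollary 1** *Assume (2) with $b>0$. Let $w$ be eventually nonincreasing and let $r_0/\sigma$ grow at most polynomially. If $b<\infty$ and (5) holds, then $\lim_nR_n(x)<1$ for every $x$. Otherwise $\lim_nR_n(x)=1$ for every $x$.*

When the limit is one, the relevant quantity is the relative gain $1-R_n(x)$. The next theorem evaluates it under the condition
$$C_0^{-k-1}\le(k!)^a\delta_k\le C_0^{k+1},\qquad k\in\mathbb N,\tag{7}$$
for some $C_0\ge1$. We write $\asymp$ when a ratio stays between two positive constants for large $n$.

**Theorem 3** *Assume (7) with $0<a\le1$.*

*(i) If $\log\{z!f(z)\}$ and $\log\{z!\,w(z)\}$ are both $O(z)$ as $z\to\infty$, then*
$$1-R_n(x)=n^{-1/(2a+1)+o(1)}.$$

*(ii) If $\log f(z)$ and $\log w(z)$ are $O(z)$, and $w(z)=O(\rho^z)$ for some $\rho\in(0,1)$, then*
$$-\log\{1-R_n(x)\}\asymp\log n/\log\log n.$$

*(iii) If $a<1$, both $f$ and $w$ are heavy, and $w$ is bounded, then*
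$$-\log\{1-R_n(x)\}\asymp(\log n)^{1-a}.$$

**Proof.** Given in Section 5.4.

The proof of Theorem 1 uses only $\liminf_k(k!\,\delta_k)^{1/k}>0$, which (7) implies. In all three cases, therefore, the estimators (3) obtain at most a vanishing fraction of the available gain.

### 3.2 Unknown parametric start

Not knowing $\beta_0$ enlarges the model, so the lower bounds remain valid. Abdous et al. (2012) state that estimating the start leaves their leading variance unchanged. For log-polynomial starts, the same is true of the smaller constant of Theorem 2(ii), in the sense of limit laws.

Let $r(z;\beta)=r_*(z)\exp\{\beta^Tu(z)\}$, where $r_*>0$ is known and the components of $u$ are polynomials of degree at most $q$, with $q\ge1$. Let $\widehat m_\kappa^*$ be (4) with $r(\cdot;\widehat\beta)$ in place of $r_0$ and with the sum restricted to $z\le n^{1/(3q)}$. We take the noise proportional to the start. Then $w$ is proportional to $f$, and the kernel does not involve $\beta_0$.

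**Theorem 4** *Assume (2) with $0<b<\infty$. Let $f$ be heavy and eventually nonincreasing, and let $\sigma/r_0$ be constant. For each $\varepsilon>0$ there are a kernel $\kappa$ and a number $V\le V_b(x)+\varepsilon$, depending only on $f,b,x,\varepsilon$, such that*
$$\sqrt n\{\widehat m^*_\kappa(x)-m(x)\}\to\mathcal N\{0,\,V\sigma^2(x)/f(x)\}\quad\text{in law}$$
*whenever $m/r_0-1\in\mathcal G$ and $\widehat\beta-\beta_0=O_P(n^{-1/2})$.*

**Proof.** Given in Section 5.5.

### 3.3 Multivariate case

On $\mathbb N^d$, let each of $f$, $r_0$ and $\sigma$ be a product of $d$ univariate functions. Define $\mathcal G$ by $\|\Delta_j^kg\|_\infty\le\delta_k^{[j]}$ for all $j$ and $k$, where $\Delta_j$ acts on the $j$-th coordinate. The reductions in risk then multiply.

**Corollary 2** *Suppose that each coordinate $j$ falls under (i) or (ii) of Theorem 2, with limit $V^{[j]}(x_j)$. Then $R_n(x)\to\prod_{j=1}^dV^{[j]}(x_j)$.*

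**Proof.** Given in Section 5.6.

## 4 Applications

### 4.1 Usual count designs

Let $\sigma$ be constant. For a Poisson covariate with a logistic or log-linear start, $w$ is eventually decreasing and (5) fails. No class with $b>0$ then allows a smaller leading constant than that of Abdous et al. (2012). The second-order term can nevertheless be improved. For $\delta_k=1/k!$, Theorem 3(i) shows that the minimax risk lies below $\sigma^2/\{nf(x)\}$ by $n^{-4/3+o(1)}$, against at most $O(n^{-2})$ for (3).

A negative binomial covariate with a logistic start falls under Theorem 3(ii). If $f(z)\propto\exp(-z^\gamma)$ with $\gamma>0$, the start is constant and $0<b<\infty$, then the leading constant can be lowered exactly when $\gamma<1/2$.

### 4.2 Yule–Simon designs

For integers $\alpha\ge2$, the p.m.f. proportional to $z!/(z+\alpha)!$ is a Yule–Simon law on $\mathbb N$. Such weights give an explicit constant in terms of the generalized Laguerre polynomials $L_x^{(\alpha)}$.

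**Proposition 1** *Let $w(z)\propto z!/(z+\alpha)!$ with $\alpha\in\mathbb N$, and let $0<b<\infty$. Then*
$$V_b(x)=\frac{x!}{(x+\alpha)!}\Big[\int_0^b\{L_x^{(\alpha)}(t)\}^2t^\alpha e^{-t}dt+v^T\Gamma^{-1}v\Big],\tag{8}$$
*where $v_j=\int_b^\infty t^jL_x^{(\alpha)}(t)e^{-t}dt$ and $\Gamma_{jl}=\int_b^\infty t^{j+l-\alpha}e^{-t}dt$ for $0\le j,l<\alpha$. Furthermore, $V_b(x)\to0$ as $x\to\infty$.*

**Proof.** Given in Section 5.7.

So smoothness can divide the asymptotic risk by an arbitrarily large factor. For $\alpha=0$ the second term is absent and $V_b(0)=1-e^{-b}$. In that case (8) is the diagonal of the discrete Laguerre kernel of Borodin and Olshanski (2017). Table 1 evaluates (8) for $\alpha=2$, with the two extreme columns taken from Theorem 2.

**Table 1.** Limit of $R_n(x)$ for $f(z)=1/\{(z+1)(z+2)\}$ and constant $r_0/\sigma$

| $b$ | 0 | 0.01 | 0.1 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|---|---|
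| $x=0$ | 0.500 | 0.566 | 0.718 | 0.896 | 0.958 | 1 |
| $x=1$ | 0.167 | 0.178 | 0.183 | 0.245 | 0.411 | 1 |

## 5 Proofs

### 5.1 Auxiliary results

Constants $C$ may change from line to line, and do not depend on $n$ or $k$. We write $1_x$ for the indicator of $\{x\}$ and $\operatorname{sinc}u=(\sin u)/u$. The orthogonal projection of $\ell^2$ onto $\mathcal L_B$ is $P_B$, so that $P_B1_x(z)=\int_0^BL_xL_ze^{-t}dt$. For $B>0$, set
$$[g]_B=\sup_{k\in\mathbb N}k!\,B^{-k}\|\Delta^kg\|_\infty .$$
If $B<b$ and $[g]_B<\infty$, then a positive multiple of $g$ lies in $\mathcal G$. If $B>b$, then $[g]_B<\infty$ for all $g\in\mathcal G$; for the finitely many exceptional $k$, use $\|\Delta^kg\|_\infty\le2^k\delta_0$.

We call $h$ an *$s$-transform* if $h(z)=\int\cos(y\sqrt z)\,\mu(dy)$ for a finite symmetric signed measure $\mu$ on $[-s,s]$. An example is $\operatorname{sinc}(s\sqrt z)$. Multiplying transforms convolves the measures, and so adds the values of $s$.

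**Lemma 1** *(a) $[gh]_{(\sqrt B+\sqrt{B'})^2}\le[g]_B[h]_{B'}$.*

*(b) An $s$-transform satisfies $[h]_{s^2}\le|\mu|(\mathbb R)$.*

*(c) A sequence $g\in\ell^2$ lies in $\mathcal L_B$ if and only if $[g]_B<\infty$. In that case $[g]_B\le\sqrt B\|g\|_2$.*

**Proof.** (a) The discrete Leibniz rule reads
$$\Delta^k(gh)(z)=\sum_j\binom kj\Delta^jg(z)\,\Delta^{k-j}h(z+j).\tag{9}$$
It gives $k!\|\Delta^k(gh)\|_\infty\le[g]_B[h]_{B'}\sum_j\binom kj^2B^jB'^{\,k-j}$. The last sum is at most $(\sqrt B+\sqrt{B'})^{2k}$.

(b) For $k\ge1$, let $U_k$ have density proportional to $(1-u^2)^{k-1}$ on $[-1,1]$. Comparing power series gives Poisson's formula
$$\frac{d^k}{dz^k}\cos\sqrt z=(-1)^k\frac{k!}{(2k)!}\,\mathbb E\cos(U_k\sqrt z).$$
Hence the $k$-th derivative of $h$ on $[0,\infty)$ is bounded by $|\mu|(\mathbb R)s^{2k}/k!$. The difference $\Delta^kh(z)$ is an average of this derivative over $[z,z+k]$.

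(c) From the definition of $L_z$, differencing in $z$ gives
$$\Delta^kL_z(t)=(-t)^k\frac{z!}{(z+k)!}L_z^{(k)}(t).$$
For $t\ge0$ one has $|L_z^{(k)}(t)|\le\binom{z+k}ke^{t/2}$ (Abramowitz and Stegun, 1964, 22.14.13). Thus $|\Delta^kL_z(t)|\le t^ke^{t/2}/k!$. For $g\in\mathcal L_B$ we have $g(z)=\int_0^BL_z\widetilde g\,e^{-t}dt$, and the Cauchy–Schwarz inequality gives the stated bound.

Conversely, let $g\in\ell^2$ with $[g]_B<\infty$. Then
$$\int_0^\infty t^k\widetilde g(t)e^{-t}dt=(-1)^kk!\,\Delta^kg(0)=O(B^k).$$
The Fourier transform of $\widetilde g(t)e^{-t}1_{\{t>0\}}$ is square integrable on $\mathbb R$ and analytic in the strip $|\operatorname{Im}\zeta|<1/2$. By the last display, its Taylor series at zero is an entire function bounded by $Ce^{B|\zeta|}$. The Paley–Wiener theorem shows that $\widetilde g$ vanishes beyond $B$. ■

For related support theorems from moments, see Korenblum et al. (1998). The next construction is the classical one of Ingham (1934).

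**Lemma 2** *Let $f$ and $w$ be heavy, and put $\nu=\min(f,w)$. There are numbers $s_J\to0$ and sequences $M_J$ such that $|M_J|\le1$ and $M_J\to1$ pointwise. For each $J$, the ratio $M_J/\nu$ decays faster than any power of $z$, and $pM_J$ is an $s_J$-transform for every polynomial $p$.*

**Proof.** The sequence $\nu$ is heavy, say $\nu\ge e^{-Q}$. Put $n_j=\lceil Q(4^{j+1})\rceil+j^2$. The integral condition on $Q$ gives $\sum_jn_j2^{-j}<\infty$. Define
$$M_J(z)=\prod_{j\ge J}\{\operatorname{sinc}(e2^{-j}\sqrt z)\}^{n_j},\qquad s_J=e\sum_{j\ge J}n_j2^{-j}.$$
Then $M_J(u^2)$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $s_J$. This proves the first assertions.

If $4^j\le z\le4^{j+1}$ and $j\ge J$, the $j$-th factor alone gives $|M_J(z)|\le e^{-Q(z)-j^2}$, which is the required decay. In particular, the sum has an infinitely differentiable density $\phi$ supported in $[-s_J,s_J]$. The sequence $pM_J$ is the transform of $p(-d^2/dy^2)\phi$. ■

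**Lemma 3** *(a) For $g\in\mathcal G$ with $\|g\|_w<\infty$,*
$$R_n(x)\ge\frac{w(x)g^2(x)}{\|g\|_w^2+\pi^2/n}.$$

*(b) Let $\nu=\min(f,w)$. If $\sum|\kappa|/\sqrt\nu<\infty$ and $\sum\kappa g=g(x)$ for all $g\in\mathcal G$, then $\limsup_nR_n(\widehat m_\kappa;x)\le w(x)\sum\kappa^2/w$.*

*(c) There is a constant $C$ such that, for every finitely supported $c$ with $c(x)=1$,*
$$1-R_n(x)\ge\frac1{1+C\Lambda_n}-\frac Cn,\qquad\text{where}\quad\Lambda_n=\Big(\sum\frac{|c|}{\sqrt\nu}\Big)^2+n\sup_{g\in\mathcal G}\Big(\sum cg\Big)^2.$$

**Proof.** (a) The submodel $\omega=1+\theta g$, $|\theta|\le1$, has Fisher information $n\|g\|_w^2$. The prior density $\cos^2(\pi\theta/2)$ has information $\pi^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes quadratic risk for $\theta$ is at least the reciprocal of the sum of these two numbers. Since $m(x)=r_0(x)\{1+\theta g(x)\}$, the claim follows.

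(b) Put $\tau_n(z)=nf(z)\,\mathbb E(N_z^{-1};N_z>0)$. For $N\ge1$,
$$\frac1N\le\frac2{N+1}\qquad\text{and}\qquad\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}.$$
Taking binomial expectations gives $\tau_n(z)\le\min[2,\,1+3/\{nf(z)\}]$.

Let $g=\omega-1$. Given the design, $\widehat m_\kappa(x)/r_0(x)$ has variance $\sum_{N_z>0}\kappa^2f/(wN_z)$ and bias $\sum\kappa g-g(x)-\sum_{N_z=0}\kappa g$. Minkowski's inequality for the last sum yields
$$\frac{R_n(\widehat m_\kappa;x)}{w(x)}\le\sum\frac{\kappa^2\tau_n}w+2n\sup_{g\in\mathcal G}\Big\{\sum\kappa g-g(x)\Big\}^2+2\delta_0^2\Big(\sum|\kappa|\sqrt n\,e^{-nf/2}\Big)^2.\tag{10}$$
Since $\sqrt n\,e^{-nf/2}\le f^{-1/2}$, dominated convergence proves (b).

(c) Take $\kappa=1_x-\theta c$ in (10), with $0\le\theta\le1$, and separate the terms $z=x$. This gives $R_n(x)\le(1-\theta)^2+C\theta^2\Lambda_n+C/n$. Now choose $\theta=1/(1+C\Lambda_n)$. ■

### 5.2 Proof of Theorem 1

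Choose $s>0$ with $4s^2<b$. Let $h(z)=\{1-\operatorname{sinc}(s\sqrt z)\}/z$, with $h(0)=s^2/6$. Averaging the identity
$$\frac{1-\cos(vu)}{u^2}=\int_0^v(v-y)\cos(yu)\,dy$$
over $v\in[0,s]$ shows that $h$ is an $s$-transform. So is $(z-x)h(z)=1-\operatorname{sinc}(s\sqrt z)-xh(z)$.

By Lemma 1, a positive multiple $g$ of $(z-x)^2h^2(z)$ lies in $\mathcal G$. This $g$ vanishes at $x$, is positive elsewhere, and has a positive limit at infinity. Hence $\gamma=\inf_{z\ne x}g(z)>0$.

Take $\omega=1+g$. On $\{N_x>0\}$, let $\theta$ be the total weight given to the observations at $x$. Given the design, the mean squared error of $\widehat m(x)/r_0(x)$ is at least
$$\gamma^2(1-\theta)^2+\frac{\theta^2f(x)}{w(x)N_x}\ge\frac{f(x)}{w(x)(N_x+C_1)},\qquad C_1=\frac{f(x)}{\gamma^2w(x)}.$$
By Jensen's inequality,
$$R_n(\widehat m;x)\ge\frac{nf(x)}{nf(x)+C_1}-\frac{nf(x)}{C_1}\{1-f(x)\}^n\ge1-\frac Cn.\qquad■$$

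### 5.3 Proof of Theorem 2

Note that $w$ is bounded. Lemmas 1(c) and 3(a) give
$$\liminf_nR_n(x)\ge V_B(x),\qquad0<B<b.\tag{11}$$
Lemma 3(b) with $\kappa=1_x$ gives $\limsup_nR_n(x)\le1$.

*Part (i).* As $B\to\infty$, we have $P_B1_x\to1_x$ in $\ell^2$, and hence in $\|\cdot\|_w$. So $V_B(x)\to1$, which settles the case $b=\infty$.

Now suppose that (5) fails, and fix $B\in(0,b)$. It suffices to show that $1_x$ lies in the $\|\cdot\|_w$-closure of $\mathcal L_B$, for then $V_B(x)=1$. So let $\|h\|_w<\infty$ and $\sum whg=0$ for all $g\in\mathcal L_B$. We must prove that $h(x)=0$.

We use Levinson's gap theorem, as stated in Poltoratski (2013): *a finite measure $\mu$ on $\mathbb R$, not necessarily positive, is zero if its Fourier transform vanishes on an interval and $\int_1^\infty u^{-2}\log|\mu|\{(u,\infty)\}\,du=-\infty$.*

Choose $s>0$ with $25s^2\le B$ and $\operatorname{sinc}(s\sqrt x)\ne0$. For $|y|\le s$, the sequence $\operatorname{sinc}^4(s\sqrt z)\cos(y\sqrt z)$ is a summable $5s$-transform. It lies in $\mathcal L_B$ by Lemma 1.

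Let $\mu$ be the sum over $z$ of the masses $w(z)h(z)\operatorname{sinc}^4(s\sqrt z)$, placed at both $\sqrt z$ and $-\sqrt z$. Since $|wh|\le\|h\|_w\sqrt w$, this measure is finite. By the monotonicity of $w$, for large $u$,
$$|\mu|\{(u,\infty)\}\le C\sqrt{w(\lfloor u^2\rfloor)}.$$
As (5) fails, the substitution $z=u^2$ shows that Levinson's integral is $-\infty$. The orthogonality assumption says that the Fourier transform of $\mu$ vanishes on $[-s,s]$. Therefore $\mu=0$, and so $h(x)=0$.

*Part (ii), continuity of $B\mapsto V_B(x)$.* For $g\in\mathcal L_B$ and $0<\lambda<1$, consider the binomial thinning
$$g_\lambda(z)=\sum_{y\le z}\pi_{zy}\,g(y),\qquad\pi_{zy}=\binom zy\lambda^y(1-\lambda)^{z-y}.$$
Adding one Bernoulli trial shows that $\Delta g_\lambda=\lambda(\Delta g)_\lambda$, so $[g_\lambda]_{\lambda B}\le[g]_B$. Jensen's inequality and $\sum_{z\ge y}\pi_{zy}=1/\lambda$ give $g_\lambda\in\ell^2$. Thus $g_\lambda\in\mathcal L_{\lambda B}$.

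In the same way, $\|g_\lambda\|_w^2\le\sum_yg^2(y)w_\lambda(y)$, where $w_\lambda(y)=\sum_{z\ge y}\pi_{zy}w(z)$. Beyond the point from which $w$ is nonincreasing, $w_\lambda\le w/\lambda$. For the finitely many other $y$, we have $w_\lambda(y)\le w(y)+(\lambda^{-1}-\lambda^y)\sup w$. Finally,
$$|g_\lambda(x)-g(x)|\le2(1-\lambda^x)\max_{y\le x}|g(y)|.$$
Hence, as $\lambda\uparrow1$, we have $\|g_\lambda\|_w\le1+o(1)$ and $g_\lambda(x)=g(x)+o(1)$, uniformly in $B$ and in $g$ with $\|g\|_w=1$. It follows that $0\le V_B(x)-V_{\lambda B}(x)\le o(1)$ uniformly in $B$. This proves continuity, and (11) now gives $\liminf_nR_n(x)\ge V_b(x)$.

*Part (ii), construction of the kernel.* Fix $b<b_1<B$. Let $\mathcal H$ be the linear span of the products $pg$, where $p$ is a polynomial and $[g]_{b_1}<\infty$. This space contains $\mathcal G$, $\mathcal L_b$ and the constants. In Lemma 2, choose $J_0$ such that $(\sqrt{b_1}+s_J)^2\le B$ for $J\ge J_0$. Lemmas 1 and 2 give $M_Jh\in\mathcal L_B$ for all $h\in\mathcal H$ and $J\ge J_0$.

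Let $\mathcal A$ be the linear span of the sequences $M_J\psi$, where $J\ge J_0$ and $\psi\in\ell^2$ is orthogonal to $\mathcal L_B$. For $c\in\mathcal A$, the kernel $\kappa=1_x-c$ then satisfies
$$\sum\kappa h=h(x)\ \text{ for all }h\in\mathcal H,\qquad\kappa/\nu\text{ decays faster than any power}.\tag{12}$$
So Lemma 3(b) applies to $\kappa$. By the projection theorem,
$$\inf_{c\in\mathcal A}\sum\frac{(1_x-c)^2}w=\sup\Big\{h^2(x):\|h\|_w\le1,\ \sum ch=0\text{ for all }c\in\mathcal A\Big\}.$$

Take any $h$ from the right-hand side and any $J\ge J_0$. Since $M_J^2/w$ is bounded, $M_Jh\in\ell^2$. This sequence is orthogonal to every $\psi$ above, so it lies in $\mathcal L_B$. Consequently
$$w(x)M_J^2(x)h^2(x)\le V_B(x)\|M_Jh\|_w^2\le V_B(x).$$
Letting $J\to\infty$ gives $w(x)h^2(x)\le V_B(x)$. Take $B$ close to $b$ and use continuity. We obtain a kernel that satisfies (12) and
$$w(x)\sum\kappa^2/w\le V_b(x)+\varepsilon.\tag{13}$$
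This proves the upper bound, and hence the convergence.

*Part (ii), strict inequalities.* We have $V_b(x)>0$ because $P_b1_x(x)>0$. Next let $\psi=1_x-P_B1_x$, so that $\psi(x)=\int_B^\infty L_x^2e^{-t}dt>0$. For $J$ large enough that $M_J(x)\neq0$, the sequence $c=M_J\psi/\{M_J(x)\psi(x)\}$ belongs to $\mathcal A$, and $c(x)=1$. By (12), $g(x)=\sum(1_x-\theta c)g$ for all $g\in\mathcal L_b$ and all $\theta$. The Cauchy–Schwarz inequality gives
$$V_b(x)\le1-2\theta+\theta^2w(x)\sum c^2/w,$$
which is less than one for small $\theta>0$.

*Part (iii).* We use a Poisson transform, as in Mashreghi and Ransford (2005). For $g\in\mathcal G$, the entire function
$$\Phi(u)=e^{-u^2}\sum_zg(z)\frac{u^{2z}}{z!}=\sum_k\Delta^kg(0)\frac{u^{2k}}{k!}$$
is bounded on $\mathbb R$ by the first expression. By the second, $|\Phi(u)|\le[g]_Be^{2\sqrt B|u|}$ for every $B>0$. An entire function of exponential type zero that is bounded on $\mathbb R$ is constant. So $\Delta^kg(0)=0$ for all $k\ge1$, and $g$ is constant.

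The lower bound is trivial if $\sum w=\infty$, and otherwise follows from Lemma 3(a) with $g=\delta_0$. For the upper bound, apply Lemma 3(b) to $\kappa=w1_{\{z\le Z\}}/\sum_{z\le Z}w(z)$, and let $Z\to\infty$. ■

### 5.4 Proof of Theorem 3

*Attainable gain in (i) and (ii).* Apply Lemma 3(c) to $c(x+j)=(-1)^j\binom kj$, $0\le j\le k$, with $c=0$ elsewhere. Since $\sum cg=(-1)^k\Delta^kg(x)$,
$$\Lambda_n\le4^k\Big/\min_{z\le x+k}\nu(z)+n\delta_k^2.$$

In case (i) this is at most $e^{Ck}\{k!+n(k!)^{-2a}\}$. Let $k$ be the least integer with $(k!)^{2a+1}\ge n$. Then $k=O(\log n/\log\log n)$, so $\Lambda_n\le n^{1/(2a+1)+o(1)}$.

In case (ii), take $k=\lceil D\log n/\log\log n\rceil$, with $D$ so large that $n\delta_k^2\le1$ eventually. Then $\Lambda_n\le e^{Ck}$. In both cases the term $C/n$ in Lemma 3(c) is negligible.

*Attainable gain in (iii).* We use the discrete Chebyshev polynomials (Szegő, 1975, Section 2.8), and derive the facts needed. For an integer $Z\ge2k$, put
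$$\varphi(y)=\binom{y+k}k\binom{Z-y}k\Big/\binom Zk,\qquad T(z)=\sum_{j=0}^k(-1)^j\binom kj\varphi(z-j).$$
The polynomial $\varphi$ has degree $2k$ and vanishes at $-k,\dots,-1$ and at $Z-k+1,\dots,Z$. Hence $T(0)=1$, and every sequence $h$ satisfies
$$\sum_{z=0}^ZT(z)h(z)=(-1)^k\sum_{y=0}^{Z-k}\varphi(y)\Delta^kh(y).\tag{14}$$
The weights $\varphi(y)$ in (14) are positive. By Vandermonde's identity, their sum is
$$S=\binom{Z+k+1}{2k+1}\Big/\binom Zk\le2Z(e^2Z/k)^k.$$
The leading coefficient of $\varphi$ gives $\Delta^kT=(-1)^k\binom{2k}k/\binom Zk$. Taking $h=T$ in (14), we get
$$\sum_{z=0}^ZT^2(z)=\frac{Z+k+1}{2k+1}\prod_{j=1}^k\frac{Z+j}{Z-k+j}\le2Z\exp(2k^2/Z).$$

Fix $M=M_J$ from Lemma 2 with $M(x)\ne0$. Let $c(z)=T(z-x)M(z)/M(x)$ for $x\le z\le x+Z$, and $c=0$ elsewhere. By (7), (9) and Lemma 1(b), uniformly in $g\in\mathcal G$,
$$\|\Delta^k(Mg)\|_\infty\le C^k\max_{j\le k}\{j!(k-j)!\}^{-a}\le(Ck^{-a})^k.$$
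So (14) gives $|\sum cg|\le CZ(CZ/k^{1+a})^k$.

Take $k=\lceil\log n\rceil$ and $Z=\lfloor\eta k^{1+a}\rfloor$, with a small fixed $\eta>0$. For large $n$ we have $Z\ge2k$ and $|\sum cg|\le e^{-k}$. Since $\sum M^2/\nu<\infty$, the Cauchy–Schwarz inequality yields
$$\Lambda_n\le CZ\exp(2k^2/Z)+1\le\exp\{C(\log n)^{1-a}\}.$$
Lemma 3(c) gives the required lower bound on the gain.

*A general bound on the gain.* Put $B_k=k^{1-a}/C_0$. By (7), every $h$ satisfies
$$\|\Delta^jh\|_\infty\le C_0[h]_{B_k}(k^j/j!)^{1-a}\delta_j\le C_0e^k[h]_{B_k}\delta_j .$$
Thus $h/(C_0e^k[h]_{B_k})\in\mathcal G$ when $0<[h]_{B_k}<\infty$. If also $h(x)\ne0$, Lemma 3(a) gives
$$1-R_n(x)\le\frac C{h^2(x)}\Big\{\sum_{z\ne x}w(z)h^2(z)+\frac{e^{2k}[h]_{B_k}^2}n\Big\}.\tag{15}$$

*Largest gain in (iii).* Take $k=\lfloor(\log n)/4\rfloor$ and $h=P_{B_k}1_x$. Then $[h]_{B_k}^2\le B_k$ by Lemma 1(c), and
$$\|1_x-h\|_2^2=1-h(x)=\int_{B_k}^\infty L_x^2e^{-t}dt\le Ce^{-B_k/2}.$$
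Since $w$ is bounded, (15) is at most $C(e^{-B_k/2}+B_kn^{-1/2})$. This completes (iii).

*Largest gain in (i) and (ii).* Let $p(z)=\sum_{j\le k}p_jz^j$ be a polynomial with $|p|\le e^{Ck}$ on $\{0,\dots,k\}$ and $p(x)\neq0$. Define $s>0$ by $(2ks)^2=B_k$, and put $h(z)=p(z)\operatorname{sinc}^{2k}(s\sqrt z)$. Write $A=s^{-2}=4C_0k^{1+a}$. For $j\le k$,
$$z^j\operatorname{sinc}^{2k}(s\sqrt z)=A^j\sin^{2j}(s\sqrt z)\operatorname{sinc}^{2k-2j}(s\sqrt z).$$
This is a $2ks$-transform whose measure has total variation at most $A^j$. So $[h]_{B_k}\le\sum_j|p_j|A^j$.

Now use Newton's formula $p(z)=\sum_{j\le k}\Delta^jp(0)\binom zj$, in which $|\Delta^jp(0)|\le2^ke^{Ck}$. It gives
$$[h]_{B_k}\le e^{Ck}\sum_{j\le k}\frac{(A+k)^j}{j!}\le e^{Ck}(k!)^a.$$
Also $|h|\le|p|$, and $h(x)/p(x)\to1$ as $k\to\infty$ because $ks^2\to0$. For large $k$, (15) therefore becomes
$$1-R_n(x)\le\frac C{p^2(x)}\Big\{\sum_{z\ne x}w(z)p^2(z)+\frac{e^{Ck}(k!)^{2a}}n\Big\}.\tag{16}$$

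In case (i), let $p$ interpolate $1_x$ on $\{0,\dots,k\}$. For $z>k$, Lagrange's formula gives $|p(z)|\le\binom zk\binom kx\le4^z$. The sum in (16) is then at most $e^{Ck}/k!$. The least $k$ with $(k!)^{2a+1}\ge n$ gives $1-R_n(x)\le n^{-1/(2a+1)+o(1)}$.

In case (ii), let $p$ be the projection of $1_x$ onto the polynomials of degree at most $k$, for the weight $\rho^z$. The Meixner polynomials $H_j(z)=\sum_i\binom ji\binom zi(1-1/\rho)^i$ are orthogonal for this weight, with squared norms $\rho^{-j}/(1-\rho)$ (Koekoek et al., 2010, Section 9.10). They are complete because the weight has an exponential moment. As $H_j(x)$ is a polynomial in $j$,
$$\sum_z\rho^z\{p(z)-1_x(z)\}^2=(1-\rho)\rho^{2x}\sum_{j>k}\rho^jH_j^2(x)\le C\rho^{k/2}.$$
In particular $p(x)\to1$. Moreover $\sum\rho^zp^2(z)\le1$, so $|p|\le\rho^{-k/2}$ on $\{0,\dots,k\}$. With $k=\lfloor\log n/(4\log\log n)\rfloor$, the bound (16) is at most $C\rho^{k/2}+n^{-1/2+o(1)}$. This completes (ii). ■

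### 5.5 Proof of Theorem 4

Choose $\kappa$ satisfying (12) and (13), and let $V=w(x)\sum\kappa^2/w$. These conditions are unchanged when $w$ is multiplied by a constant, so $\kappa$ can be built from $f$ and $b$.

Put $\overline\omega_z=\overline Y_z/r_0(z)$ and $S_n=\{z\le n^{1/(3q)}:N_z>0\}$. For every $A>0$, the decay in (12) and the bounds in the proof of Lemma 3(b) give
$$\mathbb E\sum_{z\notin S_n}|\kappa(z)|(1+z)^A=o(n^{-1/2}),\qquad\mathbb E\sum_{z\in S_n}|\kappa(z)|(1+z)^A|\overline\omega_z-\omega(z)|=O(n^{-1/2}).\tag{17}$$

Let $D_n(z)=(\widehat\beta-\beta_0)^T\{u(x)-u(z)\}$. Uniformly in $z$, we have $|D_n(z)|\le O_P(n^{-1/2})(1+z)^q$, so $\max_{S_n}|D_n|=o_P(1)$. Since $\sum\kappa=1$,
$$\frac{\widehat m_\kappa^*(x)}{r_0(x)}=\sum_{z\in S_n}\kappa(z)\overline\omega_ze^{D_n(z)}+\frac{r(x;\widehat\beta)}{r_0(x)}\sum_{z\notin S_n}\kappa(z).$$
By (17) and the inequality $|e^D-1-D|\le D^2$ for $|D|\le1$, this equals
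$$\sum_{z\in S_n}\kappa(z)\{\overline\omega_z-\omega(z)\}+\sum_{z\in\mathbb N}\kappa(z)\omega(z)\{1+D_n(z)\}+o_P(n^{-1/2}).$$
The sequence $\omega(1+D_n)$ belongs to $\mathcal H$, and $D_n(x)=0$. By (12), the second sum is exactly $\omega(x)$.

For fixed $Z$, the variables $\sqrt n\{\overline\omega_z-\omega(z)\}$, $z\le Z$, converge jointly to independent $\mathcal N\{0,1/w(z)\}$ variables. The terms $z>Z$ of the first sum, multiplied by $\sqrt n$, have second moment at most $2\sum_{z>Z}\kappa^2/w$. Letting $Z\to\infty$ gives a normal limit with variance $r_0^2(x)\sum\kappa^2/w=V\sigma^2(x)/f(x)$. ■

### 5.6 Proof of Corollary 2

Parts (a) and (b) of Lemma 3 hold on $\mathbb N^d$ with the same proofs. Let $g_j\in\mathcal L_{B_j}$, where $B_j$ is smaller than the limit (2) of coordinate $j$. A positive multiple of $\prod_jg_j(z_j)$ then lies in $\mathcal G$, and the ratio in (6) factorizes. This gives the lower bound.

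For the upper bound, take $\kappa(z)=\prod_j\kappa_j(z_j)$. Here $\kappa_j=1_{x_j}$ in case (i), and $\kappa_j$ satisfies (12) and (13) in case (ii). Summing over one coordinate at a time gives $\sum\kappa g=g(x)$ on $\mathcal G$. The sum $\sum\kappa^2/w$ factorizes, and $\sum|\kappa|(f^{-1/2}+w^{-1/2})<\infty$. Apply Lemma 3(b) and let $\varepsilon\to0$. ■

### 5.7 Proof of Proposition 1

We may take $w(z)=z!/(z+\alpha)!$. By the projection theorem, $V_b(x)/w(x)$ is the minimum of $\sum\kappa^2/w$ over the kernels with $\sum\kappa g=g(x)$ on $\mathcal L_b$. This constraint means that $\widetilde\kappa=L_x$ a.e. on $(0,b)$.

The map $\kappa\mapsto U=\sum_z\kappa(z)L_z^{(\alpha)}$ is an isometry from $\{\kappa:\sum\kappa^2/w<\infty\}$ onto $L^2(t^\alpha e^{-t}dt)$. For $\alpha\ge1$, iterating $(e^{-t}L_z^{(j)})'=-e^{-t}L_z^{(j+1)}$ gives, for almost every $t>0$,
$$e^{-t}\{\widetilde\kappa(t)-L_x(t)\}=\frac1{(\alpha-1)!}\int_t^\infty(s-t)^{\alpha-1}\{U(s)-L_x^{(\alpha)}(s)\}e^{-s}ds.$$
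The identity passes from finite sums to series because, for fixed $t>0$, the integral is continuous in $U$.

Differentiating $\alpha$ times shows that the right-hand side vanishes on $(0,b)$ if and only if
$$U=L_x^{(\alpha)}\text{ a.e. on }(0,b)\qquad\text{and}\qquad\int_b^\infty s^j(U-L_x^{(\alpha)})e^{-s}ds=0\quad(0\le j<\alpha).$$
For $\alpha=0$ this description of the constraint is immediate.

The constraint thus says that $U-L_x^{(\alpha)}$ is orthogonal to the functions supported in $(0,b)$ and to the functions $t^{j-\alpha}1_{\{t>b\}}$, $0\le j<\alpha$. The latter have Gram matrix $\Gamma$. The minimum of $\|U\|^2$ is the squared norm of the projection of $L_x^{(\alpha)}$ onto the sum of these two orthogonal subspaces. This is (8).

Finally, let $x\to\infty$. Hilb's formula (Szegő, 1975, Theorem 8.22.4) gives, uniformly on $(0,b]$,
$$\{w(x)t^\alpha e^{-t}\}^{1/2}L_x^{(\alpha)}(t)=J_\alpha\big(\sqrt{(4x+2\alpha+2)t}\big)+o(1).$$
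The Bessel function $J_\alpha$ is bounded and vanishes at infinity, so the first term of (8) tends to zero. The second term, summed over $x$, is the trace of a projection of rank $\alpha$. It therefore tends to zero as well. ■
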